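# RARE-EVENT GRADIENTS IN HIGH-DIMENSIONAL GAUSSIAN POLYHEDRAL MODELS: WORST-CASE HARDNESS AND RELATIVE ACCURACY FOR MOST THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The derivative of a rare-event expectation is a signed quantity that can be exponentially smaller than the probability of the event. We ask whether it can be estimated to relative accuracy at a cost polynomial in both the dimension and the log-rarity. We consider Gaussian inputs, events that are polyhedra or their complements, and derivatives of fixed order. In the worst case, even the sign of a first derivative is #P-hard. Our main result is that such instances are exceptional. Suppose that the data are polynomially bounded and that the nonzero coefficients of the derivative are at least inverse polynomial. Then, for most thresholds in any cube of inverse-polynomial side, expanding the derivative over the faces of the polyhedron loses only a polynomial factor to cancellation. This gives relative accuracy in polynomial time. Both statements hold up to an exponentially small additive error. The proof rests on a quantitative hard Lefschetz theorem for Gaussian measures of polyhedra.

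## 1 INTRODUCTION

Derivatives of rare-event probabilities and expectations tell a designer whether a parameter change makes a system safer, and by how much. They also drive optimization under extreme risk (Lam and Meesena 2026). The standard estimators are infinitesimal perturbation analysis (IPA) and the likelihood ratio (LR) method (Fu 2006), combined with importance sampling (IS) so that the event is observed.

A basic question is whether a derivative can be estimated as accurately as the probability itself. Nakayama (1995) gave a positive answer for a class of highly reliable Markovian systems. Bai et al. (2022) studied polynomial integrands over polyhedra with Gaussian inputs, and showed that the mixture sampler designed for the probability remains efficient for IPA and LR estimators. Their guarantee concerns a fixed model, and it measures the error against the probability, because cancellation can make the derivative far smaller. An estimate that is accurate in this sense can have the wrong sign.

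In this paper, we measure the error against the derivative and require the cost to be polynomial in the dimension. The event is a polyhedron or the complement of one, the latter being the failure set of a series system. The probability can be approximated in polynomial time in both cases (Lovász and Vempala 2006; Owen et al. 2019). We show that the derivative is fundamentally harder: its sign is #P-hard to determine (Theorem 4).

Our main result, Theorem 1, shows that this difficulty is confined to a small set of thresholds. We expand the derivative as a signed sum of Gaussian measures of faces. For most thresholds in any cube of inverse-polynomial side, the absolute values of the terms add up to at most a polynomial multiple of the derivative's magnitude, plus an exponentially small error. The order of the derivative must be fixed, the data polynomially bounded, and its nonzero coefficients at least inverse polynomial. We assume nothing about the rank, angles or signs of the constraints. Efficient samplers for the faces then give an estimator that is efficient relative to the derivative, and a polynomial-time algorithm follows. This is a smoothed analysis in the spirit of Spielman and Teng (2004).

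We briefly review related work. The face expansion is classical; see Plackett (1954), Henrion and Möller (2012), and, for the general recursion, Koyama (2013). Garnier et al. (2009) study Monte Carlo estimation of derivatives of probability functions. Henrion (2012) bounds from below the gradient norm of a Gaussian distribution function, whose partial derivatives all have the same sign. Beh and Morio (2026) optimize one IS density for a probability and its sensitivity together. Barvinok (2026) approximates complex-valued Gaussian integrals under weak-interaction conditions that keep them nonzero. None of these works bounds the cancellation between faces by a polynomial in the dimension.

Our key step is a polynomial bound on the inverse of a suitably normalized matrix of higher derivatives of the probability (Theorem 8). For the volume of a simple polytope, nondegeneracy of such matrices is the hard Lefschetz theorem, and their signature is given by the Hodge–Riemann relations (Stanley 1980; McMullen 1993; Timorin 1999; Maeno and Watanabe 2009). We obtain the quantitative Gaussian version by heat flow. In degree one, the underlying inequality is of Brascamp–Lieb type with a boundary term (Brascamp and Lieb 1976; Kolesnikov and Milman 2018; Livshyts 2021). The alternating sums used in higher degree follow Houdré and Kagan (1995) and the semigroup treatment of Ledoux (1995).

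Section 2 presents the problem class, the estimator and the results. Section 3 proves the main theorem. Section 4 gives three closed-form examples, and Section 5 concludes.

## 2 GRADIENT ESTIMATION WITH RELATIVE ACCURACY

Let $X\sim N(0,I_d)$ have density $\phi$, let $A\in\mathbb R^{n\times d}$ have rows $a_1,\dots,a_n$, and put
$$P(b)=\Pr(AX\le b).$$
For a polynomial $D(\xi)=\sum_\alpha c_\alpha\xi^\alpha$ in $n$ variables, write $DP=\sum_\alpha c_\alpha\partial^\alpha P$. Our target is
$$G(b)=g+DP(b),\tag{1}$$
where $g$ is an arbitrary known constant. Throughout, $k\ge1$ is fixed, and $C$ denotes constants that depend only on $k$ and may change from line to line.

**Assumption 1** For some $N\ge2$:

(i) $n$, $d$ and all norms $|a_i|$ are at most $N$.

(ii) $D$ has degree at most $k$, and every nonzero coefficient satisfies $1/N\le|c_\alpha|\le N$.

(iii) $b$ is uniform on an axis-parallel cube $Q\subset[-N,N]^n$ of side $\sigma\ge1/N$.

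The thresholds are drawn once, and the target is $G$ at the drawn value. Our guarantees resolve $G$ down to magnitude $e^{-N}$, so $N$ also plays the role of the log-rarity.

**Example 1 (IPA and LR)** The estimators of Bai et al. (2022) lead to terms $\mathbb E[f(X)1\{AX\le b\}]$ with $f$ a polynomial. Differentiating the identity $\mathbb E[e^{u\cdot X-|u|^2/2}1\{AX\le b\}]=P(b-Au)$ at $u=0$ gives, for almost every $b$,
$$\mathbb E[f(X)1\{AX\le b\}]=DP(b),\qquad D(\xi)=\mathbb Ef(X-A^\top\xi).$$
The integral over the complement is $\mathbb Ef(X)-DP(b)$. Suppose that $\deg f\le k$, and that the entries of $A$ and the coefficients of $f$ are multiples of $1/U$ in $[-U,U]$ for an integer $U$. Gaussian moments are integers, so (ii) holds for $N\ge(2dU)^C$.

**Example 2 (Parameters that move the event)** Let $Y\sim N(\mu(\theta),\Sigma(\theta))$, where $\Sigma(\theta)=AA^\top$ is nonsingular at the parameter value of interest. By the identity of Plackett (1954),
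$$\frac{d}{d\theta}\Pr(Y\le b)=DP(b-\mu),\qquad D(\xi)=-\mu'\cdot\xi+\tfrac12\xi^\top\Sigma'\xi.$$
Thus (1) also covers derivatives with respect to thresholds, correlations and constraint normals.

We now describe the estimator. For $S\subset\{1,\dots,n\}$, let $A_S$ and $b_S$ consist of the rows indexed by $S$, and put
$$\Gamma_S=A_SA_S^\top,\qquad F_S=\{x:Ax\le b,\ A_Sx=b_S\}.$$
Call $S$ *independent* if its rows are linearly independent. For such $S$, let $\phi_S$ be the density of $A_SX$ at $b_S$, let $p_S=\Pr(AX\le b\mid A_SX=b_S)$, and define
$$w_S=\phi_S\,p_S=(\det\Gamma_S)^{-1/2}\int_{F_S}\phi .$$
The integral uses Lebesgue measure on the flat $\{A_Sx=b_S\}$. In particular, $w_\emptyset=P$. Set $w_S=0$ for dependent $S$.

Let $m=2k+3$. Call $b$ *generic* if $A_Sx=b_S$ has no solution for any dependent $S$ with $|S|\le m+1$. This excludes only a closed null set. For generic $b$ and independent $S$ with $|S|<m$, Lemma 5 below gives
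$$\begin{aligned}
\partial_jw_S&=w_{S\cup\{j\}}&&(j\notin S),\\
\partial_iw_S&=-(\Gamma_S^{-1}b_S)_i\,w_S-\sum_{j\notin S}(\Gamma_S^{-1}A_Sa_j)_i\,w_{S\cup\{j\}}&&(i\in S).
\end{aligned}\tag{2}$$
Applying these rules, with derivatives taken in increasing order of index, we obtain in polynomial time the expansion
$$G=g+c_0P+\sum_{1\le|S|\le k}q_S\,w_S,\tag{3}$$
where $S$ runs over independent sets.

Each $p_S$ is an ordinary Gaussian probability of a polyhedron. The estimator $\hat G$ substitutes into (3) an estimate of each $p_S$ and of the smaller of $P$ and $1-P$. Its accuracy is governed by
$$V=|c_0|\min(P,1-P)+\sum_{1\le|S|\le k}|q_S|\,w_S.$$

**Theorem 1** Suppose that Assumption 1 holds. With probability at least $1-N^{-2}$ over $b$,
$$V(b)\le N^C|G(b)|+e^{-2N},$$
and $|q_S|\phi_S\le N^C$ for every $S$ in (3).

The proof is in Section 3. The theorem extends to several polyhedra because $g$ is arbitrary. Let $G=G_1+\dots+G_J$ with $J\le N$, where each term satisfies Assumption 1 and has its own independently drawn thresholds. Apply Theorem 1 to each term conditionally on the others. With probability at least $1-1/N$,
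$$V_1+\dots+V_J\le N^C|G|+e^{-N},\tag{4}$$
and the bounds on $|q_S|\phi_S$ hold for every term. Call such thresholds *typical*. The two corollaries apply to these sums, including the case $J=1$.

**Corollary 2 (Variance)** Suppose that the thresholds are typical and $|G|\ge e^{-N}$. If each probability used in $\hat G$ has an unbiased estimator with relative variance at most $B$, then $\hat G$ is unbiased and
$$\operatorname{Var}(\hat G)/G^2\le BN^C.$$

*Proof.* By Minkowski's inequality, the standard deviation of $\hat G$ is at most $\sqrt B\,(V_1+\dots+V_J)$. Apply (4). □

Any unbiased sampler for polyhedral probabilities can be used here, such as a shift to the dominating point of the face or the tilting method of Botev (2017). For a guarantee in all dimensions we use log-concave integration. Cost is counted in real arithmetic operations.

**Corollary 3 (Polynomial time)** There is a randomized algorithm with cost polynomial in $N$, $1/\varepsilon$ and $\log(1/\delta)$, for $\varepsilon,\delta\in(0,1)$, with the following property. For all typical thresholds, with probability at least $1-\delta$,
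$$|\hat G-G|\le\varepsilon|G|+e^{-N}.$$

*Proof.* We use the following case of Lovász and Vempala (2006). Suppose that a convex body in $[-R,R]^d$ has a membership oracle and contains a known ball of radius $r$. Then its standard Gaussian measure can be estimated to relative error $\varepsilon'$, with probability $1-\delta'$, at a cost polynomial in $d$, $R$, $\log(1/r)$, $1/\varepsilon'$ and $\log(1/\delta')$.

It follows that any Gaussian polyhedral probability $p$ can be estimated within $\varepsilon'p+e^{-L}$ at a cost that is also polynomial in $L$. Indeed, intersect the polyhedron with $[-R,R]^d$ for $R=L+d+2$, and approximate its largest inscribed ball by linear programming. The volume of the intersection is at most its inradius times the surface area of the cube. So we may return zero if the inradius is below a suitable $r$ with $\log(1/r)$ polynomial in $d$ and $L$.

Apply this to each $p_S$, to $P$, and to each term of
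$$1-P=\sum_i\Pr(a_i\cdot X>b_i,\ a_j\cdot X\le b_j\text{ for all }j<i).$$
Use the direct estimate of $P$ if it is at most $1/2$, and the complementary estimate otherwise. For $\varepsilon'\le1/10$ and $L\ge3$, the total error is at most $2\varepsilon'(V_1+\dots+V_J)+N^Ce^{-L}$. By (4), it suffices to take $\varepsilon'=\varepsilon N^{-C}$, $\delta'=\delta N^{-C}$ and $L=CN$ with $C$ large. □

The exceptional thresholds cannot be dispensed with.

**Theorem 4** Let $X\sim N(\theta v,I_d)$, where $A$ and $v$ have integer entries in $[-d,d]$ and $b$ is rational. Let $p(\theta)=1-\Pr(AX\le b)$. Determining the sign of $p'(0)$ is #P-hard under polynomial-time Turing reductions. This holds even when $n\le d^2$, $|b_i|\le d^3$, $p(0)\le e^{-d}$, and $p'(0)$ exists with $|p'(0)|\ge e^{-d^4}$.

*Proof.* Counting the linear extensions of a partial order is #P-complete (Brightwell and Winkler 1991). Rademacher (2007) used the same problem to show that centroids are hard to compute.

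Let $\prec$ be an order on $\{1,\dots,\nu\}$, $\nu\ge3$, with $e(\prec)$ linear extensions. Label it so that $i\prec j$ implies $i<j$. Put $d=\nu+1$ and $\gamma=d^2$, and let $\gamma'\in[\gamma,\gamma+1]$. For $X=(X_0,\dots,X_\nu)$ and $v=(1,1,2,\dots,\nu)$, impose
$$-\gamma'\le X_0\le\gamma,\qquad X_i-X_j+(j-i)X_0\le(j-i)\gamma\quad(i\prec j).$$
Every failure half-space is at distance at least $\gamma/\sqrt3$ from the origin, so $p(0)\le e^{-d}$.

The normals of the order constraints are orthogonal to $v$. With $Z=X-\theta v$, we therefore have
$$1-p(\theta)=\int_{-\gamma'-\theta}^{\gamma-\theta}\phi(z)h(z)\,dz,\qquad h(z)=\Pr\big(Z_i-Z_j\le(j-i)(\gamma-z)\text{ for all }i\prec j\big).$$
The function $h$ is continuous, $h(\gamma)=e(\prec)/\nu!$, and $1-h(-\gamma')\le\nu^2e^{-\gamma^2}\le1/(12\,\nu!)$. Hence
$$p'(0)=\frac{\phi(\gamma)}{\nu!}\big(e(\prec)-t\,h(-\gamma')\big),\qquad t=\nu!\,e^{-(\gamma'^2-\gamma^2)/2}.$$
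For any integer $0\le l<\nu!$, bisection finds in polynomial time a rational $\gamma'$ with $t\in[l+\frac13,l+\frac23]$. Then $|p'(0)|\ge\phi(\gamma)/(4\,\nu!)\ge e^{-d^4}$, and $p'(0)>0$ exactly when $e(\prec)>l$. Binary search on $l$ determines $e(\prec)$. □

In these instances $D$ is linear with coefficients $0$ and $\pm1$. With $N=d^5$ and $\varepsilon=1/2$, the accuracy in Corollary 3 would reveal the sign. By contrast, $p(0)$ has an IS estimator with relative variance at most $n$ (Owen et al. 2019).

## 3 PROOF OF THE MAIN THEOREM

The plan is to show that some low-order derivative of $G$ is at least $N^{-C}V$ in absolute value. Then $G$ cannot stay near zero on a large set of thresholds.

### 3.1 Estimates on Faces

Write $w_\alpha=w_{\operatorname{supp}\alpha}$, and let $1_{S^c}$ be the indicator vector of the complement of $S$. Put $\lambda_\emptyset=1$ and
$$\lambda_S=\min\Big(1,\ \min_{|y|=1}|A_S^\top y|\Big).$$

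**Lemma 5** On the set of generic $b$, the function $P$ is of class $C^m$ and (2) holds. For $|\alpha|\le m$,
$$\partial^\alpha P=\sum_Sq_{\alpha,S}\,w_S,$$
where $S$ runs over independent sets with $S\supset\operatorname{supp}\alpha$ and $|S|\le|\alpha|$. The coefficient $q_{\alpha,S}$ depends only on $A_S$ and $b_S$. If $\Lambda\ge2$ bounds all $|a_i|$ and $|b_i|$, then $|q_{\alpha,S}|\le(\Lambda/\lambda_S)^C$.

*Proof.* Let $S$ be independent with $|S|\le m$, and let $j\notin S$. Given $A_SX=b_S$, the variable $a_j\cdot X$ is either a nondegenerate normal or, by genericity, a constant different from $b_j$. So $w_S$ is continuous by dominated convergence. For $|S|<m$, conditioning further on $a_j\cdot X$ gives the first rule in (2); in the constant case both sides vanish.

For $i\in S$, let $v=A_S^\top\Gamma_S^{-1}e_i$. Replacing $b$ by $b+sAv$ translates $F_S$ by $sv$, and $v\cdot x=(\Gamma_S^{-1}b_S)_i$ on $F_S$. Thus the derivative of $w_S$ along $Av=e_i+\sum_{j\notin S}(a_j\cdot v)e_j$ is $-(\Gamma_S^{-1}b_S)_iw_S$. We have found continuous derivatives along a basis. Hence $w_S$ is $C^1$ and the second rule holds.

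The remaining claims follow by induction on $|\alpha|$. Each $q_{\alpha,S}$ is a polynomial in $b_S$ built from the coefficients in (2) for subsets $S'\subset S$, and $\|\Gamma_{S'}^{-1}\|\le\lambda_S^{-2}$. □

Let $\Lambda\ge2$ bound $n$, $d$, and all $|a_i|$ and $|b_i|$. Call a set $S$ *$\Lambda$-regular* if $\lambda_S\ge1/\Lambda$ and some $x\in F_S$ satisfies
$$|x|\le\Lambda,\qquad a_j\cdot x\le b_j-1/\Lambda\quad(j\notin S).$$
Call the vector $b$ *$\Lambda$-regular* if it is generic and every $S$ with $|S|\le m$ and $F_S\ne\emptyset$ is $\Lambda$-regular.

Let $C_b^\infty$ be the space of smooth functions with bounded derivatives of all orders, including order zero. For $h\in C_b^\infty$, put $P^h(b)=\mathbb E[h(X)1\{AX\le b\}]$. Let $|\nabla^jh|^2$ be the sum of the squares of all $d^j$ ordered partial derivatives of order $j$.

**Lemma 6** (a) If $b$ is $\Lambda$-regular, $|\alpha|\le m$ and $S\subset\operatorname{supp}\alpha$, then $|\partial^\alpha P(b)|\le\Lambda^Cw_S(b)$.

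(b) If $|\alpha|\le k+1$ and $\operatorname{supp}\alpha$ is $\Lambda$-regular, then $w_\alpha>0$, and there is $h_\alpha\in C_b^\infty$ with
$$P^{h_\alpha}(b+v)=\frac{v^\alpha}{\alpha!}\ \text{ for small }v,\qquad \mathbb E|\nabla^jh_\alpha(X)|^2\le\frac{\Lambda^C}{w_\alpha}\quad(0\le j\le k+1).$$

*Proof.* Let $S$ be $\Lambda$-regular and put $u(t)=p_S(b-t1_{S^c})$. This function is at most one and is log-concave (Prékopa 1973). At $t_0=1/(2\Lambda)$, the shrunken face contains a ball in the flat with radius $1/(2\Lambda^2)$ and center of norm at most $\Lambda$. Hence $u(t_0)\ge\exp(-\Lambda^C)$, and concavity of $\log u$ gives
$$w_S(b-t1_{S^c})\ge e^{-t\Lambda^C}w_S(b)>0\qquad(0\le t\le t_0).\tag{5}$$

(a) Differentiating (5) at $t=0$ gives $\sum_{j\notin S}w_{S\cup\{j\}}\le\Lambda^Cw_S$ for regular $S$ with $|S|<m$. If $|T|\le m$ and $F_T\ne\emptyset$, then every subset of $T$ is regular. So $w_T\le\Lambda^Cw_S$ for $S\subset T$, and $\lambda_T\ge1/\Lambda$. Now apply Lemma 5.

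(b) Let $S=\operatorname{supp}\alpha$. Choose $t=\Lambda^{-C}\le t_0$ so that the exponential factor in (5) is at least $1/2$. Put
$$A_S^+=A_S^\top\Gamma_S^{-1},\qquad y=b_S-A_Sx,\qquad \bar x=x+A_S^+y.$$
Then $\bar x$ is the orthogonal projection of $x$ onto the flat, $dx=(\det\Gamma_S)^{-1/2}dy\,d\bar x$, and
$$\phi(\bar x)/\phi(x)=\exp\big(\tfrac12|A_S^+(b_S-y)|^2-\tfrac12|A_S^+b_S|^2\big).$$
Choose $\rho=\Lambda^{-C}\le1/2$ so that, whenever $|y|_\infty\le\rho$, this ratio lies in $[1/e,e]$ and $|a_j\cdot(x-\bar x)|\le t/4$ for all $j$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes below $1/2$ and equals one above $1$. For $1\le r\le k+1$, fix a smooth $\zeta_r$ supported in $(-1,1)$ with $\zeta_r(s)=s^r/r!$ near zero. Define
$$\chi_S(\bar x)=\prod_{j\notin S}\chi\Big(\frac{b_j-a_j\cdot\bar x}{t}\Big),\qquad w'=(\det\Gamma_S)^{-1/2}\int_{F_S}\chi_S\,\phi\ \ge\ \frac{w_S}2,$$
$$h_\alpha(x)=\frac{\chi_S(\bar x)}{w'}\,\frac{\phi(\bar x)}{\phi(x)}\prod_{i\in S}\rho^{\alpha_i-1}\zeta_{\alpha_i}'(-y_i/\rho).$$
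On the support of $h_\alpha$, every constraint outside $S$ has slack at least $t/4$. For small $v$, only the conditions $y_i\ge-v_i$ matter, and
$$P^{h_\alpha}(b+v)=\prod_{i\in S}\rho^{\alpha_i}\zeta_{\alpha_i}(v_i/\rho)=v^\alpha/\alpha!.$$
Finally, $|\nabla^jh_\alpha|\le\Lambda^C/w_S$ for $j\le k+1$, and the support of $h_\alpha$ has Gaussian measure at most $e(2\rho)^{|S|}w_S$. □

### 3.2 A Heat-Flow Inequality

We first smooth the constraints. Fix $A$, $b$ and $\tau>0$, and let
$$\psi(y)=(1+e^{-y/\tau})^{-1},\qquad\Psi(y)=\prod_{i=1}^n\psi(y_i).$$
For $t\in[0,1]$, $z\in\mathbb R^d$ and $h\in C_b^\infty$, define a linear functional on polynomials $E(\xi)$ by
$$L^h_{t,z}(E)=\mathbb E\Big[h(z+\sqrt tX)\,(E\Psi)\big(b-A(z+\sqrt tX)\big)\Big].$$
We usually omit the subscripts. We write $L$ for the case $h=1$, and put $\langle E,E'\rangle=L(EE')$.

Let $\mathcal P_j$ be the polynomials of degree at most $j$, with $\mathcal P_{-1}=\{0\}$. Let $M_j$ be the Gram matrix of this form on the monomials of $\mathcal P_j$, and let $\mathcal H_j=\{E\in\mathcal P_j:E\perp\mathcal P_{j-1}\}$.

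The form is *alternating up to degree $j$* if $(-1)^i\langle\cdot,\cdot\rangle$ is positive definite on $\mathcal H_i$ for every $i\le j$. In that case, by induction, $M_j$ is invertible and $\mathcal P_j$ is the orthogonal direct sum of $\mathcal H_0,\dots,\mathcal H_j$. For a functional $\ell$, we then write $|\ell|_i$ for the dual norm of its restriction to $\mathcal H_i$. We identify a functional with the vector of its values on the monomials.

**Proposition 7** For every $(t,z)$, the form is alternating up to every degree. At $(t,z)=(1,0)$,
$$|L^h|_j^2\le\frac1{j!}\,\mathbb E|\nabla^jh(X)|^2\qquad(j\ge0,\ h\in C_b^\infty).$$

*Proof.* In this proof, $C'$ may depend on $A$, $b$, $\tau$ and the degree, but not on $(t,z)$. Let $\Box=\partial_t-\frac12\Delta_z$. We use the standard comparison principle: if $u$ grows at most exponentially in $z$, $\Box u\le0$ and $u(0,\cdot)\le0$, then $u\le0$.

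With $\eta_l=-\sum_ia_{il}\xi_i$, we have
$$\Box L^h(E)=0,\qquad\partial_{z_l}L^h(E)=L^{\partial_lh}(E)+L^h(\eta_lE).\tag{6}$$

*Step 1: a differential inequality.* Suppose that the form is alternating up to degree $j$ on some time interval. Let $\ell=\ell_{t,z}$ be functionals on $\mathcal P_j$ with $\Box\ell=0$. Put $Y_j(\ell)=(-1)^j\ell^\top M_j^{-1}\ell$ and $Y_{-1}=0$. The orthogonal decomposition gives, for any functional,
$$Y_j(\ell)=|\ell|_j^2-Y_{j-1}(\ell).\tag{7}$$
Both $\ell$ and $M_j$ solve the heat equation, so direct differentiation gives
$$\Box Y_j(\ell)=-\sum_{l=1}^dY_j(r_l),\qquad r_l=\partial_{z_l}\ell-(\partial_{z_l}M_j)M_j^{-1}\ell.$$
Let $U\in\mathcal P_j$ represent $\ell$, so that $\ell(E)=L(UE)$ on $\mathcal P_j$. By (6), $r_l(E)=\partial_{z_l}\ell(E)-L(U\eta_lE)$. On $\mathcal P_{j-1}$, this agrees with
$$\ell^{[l]}(E):=\partial_{z_l}\ell(E)-\ell(\eta_lE).$$
Applying (7) to $r_l$ and dropping the term $|r_l|_j^2$, we obtain
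$$\Box Y_j(\ell)\le\sum_lY_{j-1}(\ell^{[l]}).\tag{8}$$

*Step 2: time zero.* At $t=0$, the functional $L$ is the product of the one-variable functionals $\xi^r\mapsto\psi^{(r)}(y_i)$, where $y=b-Az$. In one variable, let $T_r=\det(\psi^{(i+j)})_{0\le i,j\le r}$ and $T_{-1}=1$. The Desnanot–Jacobi identity gives $T_{r+1}T_{r-1}=T_rT_r''-(T_r')^2$. Also,
$$(\log\psi)''=(\log(1-\psi))''=-\psi(1-\psi)/\tau^2.$$
Put $s_r=T_r/T_{r-1}$, so that $s_{r+1}/s_r=\sum_{i\le r}(\log|s_i|)''$. Induction yields
$$s_r=(-1)^r(r!)^2\tau^{-2r}\psi^{r+1}(1-\psi)^r.$$
Thus the monic orthogonal polynomials $\pi_r$ exist, and $\langle\pi_r,\pi_r\rangle=s_r$.

Differentiating the orthogonality relations in $y$ gives $\partial_y\pi_r=-(s_r/s_{r-1})\pi_{r-1}$. For $\hat\pi_r=\pi_r/\sqrt{|s_r|}$, this becomes
$$\partial_y\hat\pi_r=-\tfrac12(\log|s_r|)'\,\hat\pi_r+\sqrt{|s_r/s_{r-1}|}\,\hat\pi_{r-1},\tag{9}$$
with the last term absent for $r=0$. The coefficients in (9) are bounded in $y$.

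Let $\omega_\alpha(z)=\prod_i|s_{\alpha_i}(y_i)|$ and $\hat\pi^z_\alpha=\prod_i\hat\pi_{\alpha_i}(\xi_i;y_i)$. At $(0,z)$, these products have Gram matrix $\mathsf J=\operatorname{diag}((-1)^{|\alpha|})$, so the form is alternating. Moreover, $\log\omega_\alpha$ is Lipschitz in $z$, and $\omega_\alpha\le C'\omega_{\alpha-e_i}$ for $i\in\operatorname{supp}\alpha$.

*Step 3: alternation persists.* Fix $j$. Let $\hat M(t,z)$ be the Gram matrix at $(t,z)$ in the basis $(\hat\pi^z_\alpha)_{|\alpha|\le j}$. Let $B(z,u)$ express this basis in terms of the basis at $z+u$. By (9) and Gronwall's inequality, $B$ and $\nabla_uB$ are bounded by $C'e^{C'|u|}$. Since
$$\hat M(t,z)=\mathbb E\big[B(z,\sqrt tX)\,\mathsf J\,B(z,\sqrt tX)^\top\big],$$
the matrix $\hat M$ is bounded and uniformly continuous in $t$, uniformly in $z$.

Let $\Sigma_i$ be the matrix of $(-1)^i\langle\cdot,\cdot\rangle$ on $\mathcal H_i$, in the basis with leading terms $\xi^\alpha/\sqrt{\omega_\alpha(z)}$, $|\alpha|=i$. Up to sign, these matrices are the successive Schur complements of $\hat M$. They equal the identity at $t=0$.

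Suppose that $\Sigma_i\succeq cI$ for all $i\le j$ on $[0,t']\times\mathbb R^d$, for some $c>0$. By uniform continuity, a bound with $c/2$ persists for a further time that depends on $c$ but not on $t'$. To reach $t=1$, it therefore suffices to show that $c$ can be chosen independently of $t'$.

Let $\ell_\alpha$ extract the coefficient of $\xi^\alpha$ on $\mathcal P_{|\alpha|}$. It vanishes on $\mathcal P_{|\alpha|-1}$, so
$$u_\alpha:=Y_{|\alpha|}(\ell_\alpha)=|\ell_\alpha|_{|\alpha|}^2=(\Sigma_{|\alpha|}^{-1})_{\alpha\alpha}/\omega_\alpha.$$
This function grows at most exponentially on $[0,t']\times\mathbb R^d$. Since $\ell_\alpha^{[l]}=\sum_{i\in\operatorname{supp}\alpha}a_{il}\ell_{\alpha-e_i}$, inequality (8) gives
$$\Box u_\alpha\le C'\sum_{i\in\operatorname{supp}\alpha}u_{\alpha-e_i},\qquad u_\alpha(0,\cdot)=1/\omega_\alpha.$$
Up to time one, the heat semigroup maps $1/\omega_\alpha$ to a function bounded by $C'/\omega_\alpha$, because $\log\omega_\alpha$ is Lipschitz. Comparison and induction on $|\alpha|$ give $u_\alpha\le C'/\omega_\alpha$, with $C'$ independent of $c$ and $t'$. Hence $\operatorname{tr}\Sigma_i^{-1}\le C'$, as required.

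It also follows that $\hat M^{-1}$ is bounded. Consequently, $M_j^{-1}$ grows at most exponentially in $z$.

*Step 4: the inequality.* Define $Z_{-1}^h=0$ and
$$Z_j^h=\sum_{i=0}^j(-1)^{j-i}\frac{t^i}{i!}L^{|\nabla^ih|^2}(1).$$
By (6), $\Box Z_j^h=\sum_lZ_{j-1}^{\partial_lh}$ and $(L^h)^{[l]}=L^{\partial_lh}$. At $t=0$ we have $L^h=h(z)L$, so both $Y_j(L^h)$ and $Z_j^h$ equal $(-1)^jh(z)^2L(1)$. Induction on $j$, using (8) and comparison, gives $Y_j(L^h)\le Z_j^h$ for all $h$. By (7),
$$|L^h|_j^2\le Z_j^h+Z_{j-1}^h=\frac{t^j}{j!}L^{|\nabla^jh|^2}(1).$$
Take $(t,z)=(1,0)$ and use $\Psi\le1$. □

### 3.3 A Quantitative Hard Lefschetz Theorem

**Theorem 8** Let $b$ be $\Lambda$-regular, with $F_\emptyset\ne\emptyset$. Let $\mathcal I$ be the set of multi-indices $\alpha$ with $|\alpha|\le k+1$ and $F_{\operatorname{supp}\alpha}\ne\emptyset$. Then the matrix $M=(\partial^{\alpha+\beta}P(b))_{\alpha,\beta\in\mathcal I}$ is invertible, and
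$$|(M^{-1})_{\alpha\beta}|\le\frac{\Lambda^C}{\sqrt{w_\alpha w_\beta}}.$$

*Proof.* First suppose that $A$ has full row rank. Then every face is nonempty, and each $\operatorname{supp}\alpha$ is $\Lambda_\alpha$-regular for some $\Lambda_\alpha$. Changing $b$ translates the polyhedron, so each $P^h$ is smooth with bounded derivatives. If $Z$ has independent standard logistic coordinates, then
$$L^h_{1,0}(E)=\mathbb E[(EP^h)(b-\tau Z)]\longrightarrow EP^h(b)\qquad(\tau\to0).$$
In particular, the Gram matrix $M_{k+1}$ at $(1,0)$ tends to $M$.

Let $R$ be the matrix with rows $L^{h_\alpha}_{1,0}$, where $h_\alpha$ comes from Lemma 6(b). Then $R$ tends to the identity. The orthogonal decomposition and Proposition 7 give
$$|(RM_{k+1}^{-1}R^\top)_{\alpha\beta}|\le\sum_{j=0}^{k+1}|L^{h_\alpha}|_j\,|L^{h_\beta}|_j\le\frac{(\Lambda_\alpha\Lambda_\beta)^C}{\sqrt{w_\alpha w_\beta}}.$$
Thus $M_{k+1}^{-1}$ stays bounded as $\tau\to0$. It follows that $M$ is invertible and
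$$|(M^{-1})_{\alpha\beta}|\le(\Lambda_\alpha\Lambda_\beta)^C/\sqrt{w_\alpha w_\beta}.\tag{10}$$

For general $A$, consider the matrix $\tilde A=[A\ \ sI_n]$, $0<s\le1$, which has full row rank. Mark its quantities with a tilde, and let $s\to0$ with everything else fixed. Let $\mathcal J$ be the set of multi-indices of degree at most $k+1$ outside $\mathcal I$. We need three facts.

1. The function $\tilde P$ is the convolution of $P$ with $N(0,s^2I_n)$. Since $P$ is bounded and is $C^m$ near $b$, we have $\tilde M_{\mathcal{II}}\to M$ and $\tilde w_\alpha\to w_\alpha>0$ for $\alpha\in\mathcal I$.

2. For $\alpha\in\mathcal I$, the set $\operatorname{supp}\alpha$ is $2\Lambda$-regular for $\tilde A$, as shown by the point $(x,0)$. Every set is $O(1/s)$-regular, since the new coordinates can produce any prescribed slacks.

3. For $\beta\in\mathcal J$, the weight $\tilde w_\beta$ tends to zero faster than every power of $s$. Indeed, the thresholds for which a given face is nonempty form a closed polyhedral cone, and $b$ lies outside it. So the lifted face is at distance at least $c/s$ from the origin for some $c>0$. Therefore $\tilde w_\beta\le s^{-k-1}2^{(d+n)/2}e^{-c^2/(4s^2)}$.

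Now take the $\mathcal{II}$ block of $\tilde M^{-1}\tilde M=I$:
$$(\tilde M^{-1})_{\mathcal{II}}\,\tilde M_{\mathcal{II}}=I-(\tilde M^{-1})_{\mathcal{IJ}}\,\tilde M_{\mathcal{JI}}.$$
By (10) and Lemma 6(a), each entry of the last product is $O\big(s^{-C}\sum_{\beta\in\mathcal J}\sqrt{\tilde w_\beta}\big)$, which tends to zero. By (10) with $\Lambda_\alpha=\Lambda_\beta=2\Lambda$, the block $(\tilde M^{-1})_{\mathcal{II}}$ is bounded. Any subsequential limit is an inverse of $M$ and satisfies the stated bound. □

### 3.4 Proof of Theorem 1

We may assume that $N$ exceeds a constant depending on $k$, at the cost of increasing $C$.

Append the $2d$ constraints that bound each $\pm x_l$ from above, with independent thresholds uniform on $[N,N+\sigma]$. They are used only in this proof, and $D$ is unchanged. In Steps 1–3, all notation refers to the enlarged system. It has $n'\le3N$ constraints, its thresholds are uniform on a cube of side $\sigma\le2N$, and its polyhedron lies in $\{|x|<N^2\}$.

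*Step 1: most thresholds are regular.* Let $r=N^{-C_1}$, where $C_1\ge4$ is chosen below. For each nonempty $S$ with $|S|\le m+1$, fix a unit vector $y_S$ minimizing $|A_S^\top y_S|$. For each $S$ with $|S|\le m$ and $\lambda_S\ge r/(2N^2)$, put
$$\mu_S(b)=\max\{\mu:\ \text{some }x\text{ has }A_Sx=b_S\text{ and }a_j\cdot x+\mu\le b_j\text{ for all }j\notin S\}.$$
The appended constraints make this maximum finite. Let $\mathcal E$ be the event that $|y_S\cdot b_S|>r$ and $|\mu_S(b)|>r$ for all the respective sets.

Each condition of the first kind fails with probability at most $2r\sqrt{m+1}/\sigma$. For the second kind, note that $\mu_S(b+t1_{S^c})=\mu_S(b)+t$. So the failure set meets each line in direction $1_{S^c}$ in a parameter interval of length $2r$. Projecting the cube along this direction bounds its probability by $2rn'/\sigma$. By a union bound, we can choose $C_1$ so that $\Pr(\mathcal E^c)\le1/(2N^2)$.

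Let $b\in\mathcal E$ and $|b'-b|_\infty\le r^3$. For nonempty $S$ with $|S|\le m+1$, every solution of $A_Sx=b'_S$ satisfies
$$|A_S^\top y_S|\,|x|\ge|y_S\cdot b'_S|\ge r/2.\tag{11}$$
Hence $b'$ is generic, and $F_S(b')$ is empty when $\lambda_S<r/(2N^2)$. For the other sets of size at most $m$, translating the maximizing point by $\pm A_S^+(b'_S-b_S)$ shows that
$$|\mu_S(b')-\mu_S(b)|\le(1+N\sqrt m/\lambda_S)\,r^3\le r/2.$$
So either $\mu_S(b')<0$ and the face is empty, or $\mu_S(b')\ge r/2$. Thus every such $b'$ is $\Lambda$-regular with $\Lambda=r^{-2}$, which is a fixed power of $N$.

*Step 2: some derivative of $G$ is large.* Define
$$W(b)=\max\{w_{\alpha+e_i}(b):c_\alpha\ne0,\ 1\le i\le n'\},$$
with $W=0$ if $D=0$. We claim that at every $\Lambda$-regular $b$,
$$V\le N^CW,\qquad\max_{1\le|\beta|\le k+3}|\partial^\beta G|\le N^CW,\qquad\max_{1\le|\beta|\le k+2}|\partial^\beta G|\ge N^{-C}W.\tag{12}$$

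For the first bound, every nonzero term $q_Sw_S$ in (3) has $S\supset\operatorname{supp}\alpha$ for some $\alpha\ne0$ with $c_\alpha\ne0$. By Lemmas 5 and 6(a), its magnitude is at most $N^Cw_\alpha$. Taking $i\in\operatorname{supp}\alpha$ shows that $w_\alpha\le W$. If $c_0\ne0$, the remaining term of $V$ is controlled by the Gaussian isoperimetric inequality (Borell 1975), which implies
$$\sqrt{2/\pi}\,\min(P,1-P)\le\sum_i|a_i|\,w_{\{i\}}\le N^CW.$$
The second bound follows from Lemma 6(a), since $k+(k+3)=m$.

For the third bound, assume $W>0$ and choose $(\alpha,i)$ attaining $W$. Put $v_\beta=\partial^\beta\partial_iG$ for $\beta\in\mathcal I$. The vector $v$ is $M$ times the coefficient vector of $\xi_iD$ restricted to $\mathcal I$, because monomials outside $\mathcal I$ contribute zero by Lemma 6(a). The same lemma gives $|v_\beta|\le N^Cw_\beta$. By Theorem 8,
$$\frac1N\le|c_\alpha|=|(M^{-1}v)_{\alpha+e_i}|\le\frac{N^C}{\sqrt W}\sum_{\beta\in\mathcal I}\frac{|v_\beta|}{\sqrt{w_\beta}}\le\frac{N^C}{\sqrt W}\max_{\beta\in\mathcal I}\sqrt{|v_\beta|}.$$
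This proves (12).

*Step 3: anti-concentration.* Divide the cube into congruent subcubes of side $\rho\le r^3$, with $\rho$ chosen below. Call a subcube *good* if all its points are $\Lambda$-regular. By Step 1, every point of $\mathcal E$ lies in a good subcube.

Fix a good subcube with center $b_0$, and put $W_0=W(b_0)$. Lemma 6(a) gives $|\nabla w_S|\le N^Cw_S$ for $|S|\le k+1$. So $W\le2W_0$ throughout the subcube once $\rho\le N^{-C}$. If $W_0=0$, then $V=0$ there.

Otherwise, let $T(u)$ be the Taylor polynomial of degree $k+2$ of $G(b_0+\rho u)$, where $u$ is uniform on $[-\frac12,\frac12]^{n'}$. By (12), for some $C_2$ depending only on $k$,
$$|G(b_0+\rho u)-T(u)|\le N^{C_2}\rho^{k+3}W_0,\qquad\|T\|_2\ge N^{-C_2}\rho^{k+2}W_0.$$
For the second inequality, expansion in products of Legendre polynomials shows that every coefficient of $T$ is at most $N^C\|T\|_2$ in absolute value.

Theorem 8 of Carbery and Wright (2001) implies that a nonzero polynomial $T$ of degree at most $k+2$ satisfies, under any log-concave probability measure,
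$$\Pr(|T|\le\vartheta\|T\|_2)\le C\vartheta^{1/(k+2)}.$$
Choose $\vartheta=N^{-C}$ to make this probability at most $1/(2N^2)$. Then choose an inverse-polynomial $\rho$ that meets the earlier requirements and satisfies $\rho\le\vartheta N^{-2C_2}/2$. Outside a fraction $1/(2N^2)$ of the subcube,
$$|G|\ge\tfrac12\vartheta N^{-C_2}\rho^{k+2}W_0\ge N^{-C}V.$$
Consequently, with probability at least $1-N^{-2}$, the event $\mathcal E$ occurs and the enlarged system satisfies $V\le N^C|G|$.

*Step 4: removing the appended constraints.* Write $G',V'$ for the enlarged system and $G,V$ for the original one. By Lemma 5, $q_S$ is the same in both systems when $S$ contains only original constraints. On $\mathcal E$, Lemma 5 and (11) give, for every set $S$ in either expansion,
$$|q_S|(\det\Gamma_S)^{-1/2}\le N^C(1+|x|)^C\qquad\text{whenever }A_Sx=b_S.\tag{13}$$
At the solution $x$ of least norm, $\phi_S\le(\det\Gamma_S)^{-1/2}e^{-|x|^2/2}$. So (13) proves $|q_S|\phi_S\le N^C$.

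Every part of a face that is removed by the appended constraints lies in $\{|x|\ge N\}$, and so does every new face. On any flat, the integral of $\phi(x)e^{|x|^2/4}$ is at most $2^{d/2}$. Therefore
$$|G-G'|+|V-V'|\le N^C2^{d/2}\sup_{s\ge N}(1+s)^Ce^{-s^2/4}\le e^{-N^2/8}.$$
Together with $V'\le N^C|G'|$, this gives $V\le N^C|G|+e^{-2N}$. Both conclusions involve only the original thresholds, so they hold with probability at least $1-N^{-2}$ over $b\in Q$. □

## 4 EXAMPLES

The following toy examples can be evaluated exactly. Here $\phi$ and $\Phi$ are the one-dimensional normal density and distribution function.

### 4.1 Reweighting Alone Is Not Enough

Let $\mathcal A=\{X_1>b_1\}\cup\{X_2>b_2\}$ with $b\in[\gamma,\gamma+1]\times[2\gamma,2\gamma+1]$. The derivative of its probability with respect to the mean of $X_2$ is
$$G=\mathbb E[X_21_{\mathcal A}]=\Phi(b_1)\phi(b_2).$$
By Jensen's inequality, the LR estimator under any valid IS density has second moment at least
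$$(\mathbb E[|X_2|1_{\mathcal A}])^2\ge\tfrac2\pi(1-\Phi(b_1))^2.$$
Its relative second moment is thus at least $e^{3\gamma^2-O(\gamma)}$ throughout the square. Perturbing the thresholds does not make this derivative comparable to the probability. The expansion (3), however, has the single term $w_{\{2\}}$, so $V=G$.

### 4.2 The Exponent Must Grow with the Degree

Integrate $f(x)=x_1\cdots x_k$ over the box $\prod_i[-b_i',b_i]$, with all $2k\le N$ thresholds in $[1,1+1/N]$. Then
$$G=\prod_i\big(\phi(b_i')-\phi(b_i)\big),\qquad V=\prod_i\big(\phi(b_i')+\phi(b_i)\big).$$
Hence $V\ge N^k|G|$ throughout the cube, while $V$ stays bounded away from zero as $N$ grows. The exponent in Theorem 1 must therefore be at least $k$.

### 4.3 Different Polyhedra Need Separate Thresholds

Cut $\mathbb R^s$, $s\ge2$, into $N=2^s$ orthants by the hyperplanes $x_i=b_i$, where $b\in[0,1/N]^s$. Give the orthants weights $\pm1$ according to parity. Then $V_1+\dots+V_N=1$, whereas
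$$|G|=\prod_i(2\Phi(b_i)-1)\le N^{-\log_2N}.$$
Thus (4) can fail when different polyhedra share their thresholds. Series systems are unaffected, since they involve a single polyhedron.

## 5 CONCLUSION

In Gaussian polyhedral models, a rare-event derivative can be #P-hard even when the probability is easy to estimate. Under Assumption 1, this difficulty is confined to a small fraction of the thresholds. For the remaining ones, sampling the faces gives relative accuracy in polynomial time, down to an exponentially small additive error. The exponent produced by our proof is large, and we make no claim about practical running times. We leave open whether the lower bound on the nonzero coefficients can be removed, and whether the result extends to other light-tailed inputs.

## REFERENCES

Bai, Y., S. He, H. Lam, G. Jiang, and M. C. Fu. 2022. "Importance Sampling for Rare-Event Gradient Estimation". In *Proceedings of the 2022 Winter Simulation Conference*.

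Barvinok, A. 2026. "Computing Gaussian and Exponential Integrals in $\mathbb R^n$". arXiv:2606.23556.

Beh, J., and J. Morio. 2026. "Optimal Importance Sampling Densities for Estimating Several Expectations at Once". arXiv:2611.20831.

Borell, C. 1975. "The Brunn–Minkowski Inequality in Gauss Space". *Inventiones Mathematicae* 30:207–216.

Botev, Z. I. 2017. "The Normal Law under Linear Restrictions: Simulation and Estimation via Minimax Tilting". *Journal of the Royal Statistical Society, Series B* 79(1):125–148.

Brascamp, H. J., and E. H. Lieb. 1976. "On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems, Including Inequalities for Log Concave Functions, and with an Application to the Diffusion Equation". *Journal of Functional Analysis* 22(4):366–389.

Brightwell, G., and P. Winkler. 1991. "Counting Linear Extensions". *Order* 8:225–242.

Carbery, A., and J. Wright. 2001. "Distributional and $L^q$ Norm Inequalities for Polynomials over Convex Bodies in $\mathbb R^n$". *Mathematical Research Letters* 8:233–248.

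Fu, M. C. 2006. "Gradient Estimation". In *Handbooks in Operations Research and Management Science*, Volume 13, 575–616.

Garnier, J., A. Omrane, and Y. Rouchdy. 2009. "Asymptotic Formulas for the Derivatives of Probability Functions and Their Monte Carlo Estimations". *European Journal of Operational Research* 198(3):848–858.

Henrion, R. 2012. "Gradient Estimates for Gaussian Distribution Functions: Application to Probabilistically Constrained Optimization Problems". *Numerical Algebra, Control and Optimization* 2(4):655–668.

Henrion, R., and A. Möller. 2012. "A Gradient Formula for Linear Chance Constraints under Gaussian Distribution". *Mathematics of Operations Research* 37(3):475–488.

Houdré, C., and A. Kagan. 1995. "Variance Inequalities for Functions of Gaussian Variables". *Journal of Theoretical Probability* 8:23–30.

Kolesnikov, A. V., and E. Milman. 2018. "Poincaré and Brunn–Minkowski Inequalities on the Boundary of Weighted Riemannian Manifolds". *American Journal of Mathematics* 140(5):1147–1185.

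Koyama, T. 2013. "Holonomic Modules Associated with Multivariate Normal Probabilities of Polyhedra". arXiv:1311.6905.

Lam, H., and W. Meesena. 2026. "Safe Start: Configuring Optimization Algorithms for Decision-Making under Extreme Risks". arXiv:2608.09872.

Ledoux, M. 1995. "L'algèbre de Lie des gradients itérés d'un générateur markovien: développements de moyennes et entropies". *Annales Scientifiques de l'École Normale Supérieure* 28(4):435–460.

Livshyts, G. V. 2021. "On a Conjectural Symmetric Version of Ehrhard's Inequality". arXiv:2103.11433.

Lovász, L., and S. Vempala. 2006. "Fast Algorithms for Logconcave Functions: Sampling, Rounding, Integration and Optimization". In *Proceedings of the 47th IEEE Symposium on Foundations of Computer Science*, 57–68.

Maeno, T., and J. Watanabe. 2009. "Lefschetz Elements of Artinian Gorenstein Algebras and Hessians of Homogeneous Polynomials". *Illinois Journal of Mathematics* 53(2):591–603.

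McMullen, P. 1993. "On Simple Polytopes". *Inventiones Mathematicae* 113:419–444.

Nakayama, M. K. 1995. "Asymptotics of Likelihood Ratio Derivative Estimators in Simulations of Highly Reliable Markovian Systems". *Management Science* 41(3):524–554.

Owen, A. B., Y. Maximov, and M. Chertkov. 2019. "Importance Sampling the Union of Rare Events with an Application to Power Systems Analysis". *Electronic Journal of Statistics* 13:231–254.

Plackett, R. L. 1954. "A Reduction Formula for Normal Multivariate Integrals". *Biometrika* 41:351–360.

Prékopa, A. 1973. "On Logarithmic Concave Measures and Functions". *Acta Scientiarum Mathematicarum* 34:335–343.

Rademacher, L. 2007. "Approximating the Centroid Is Hard". In *Proceedings of the 23rd Symposium on Computational Geometry*, 302–305.

Spielman, D. A., and S.-H. Teng. 2004. "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time". *Journal of the ACM* 51(3):385–463.

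Stanley, R. P. 1980. "The Number of Faces of a Simplicial Convex Polytope". *Advances in Mathematics* 35:236–238.

Timorin, V. A. 1999. "An Analogue of the Hodge–Riemann Relations for Simple Convex Polytopes". *Russian Mathematical Surveys* 54(2):381–426.
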